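# Minimax Two-sample Testing with Anisotropic Kernels and an Unknown Covariance Field

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines, up to logarithmic factors, how many samples are needed to compare two distributions whose difference has unknown preferred local directions. Suppose that the data lie within distance $\sigma$ of an unknown $m$-dimensional manifold, and that the difference has $L^1$ norm $\epsilon$ and varies on a scale $L\le\sqrt\sigma$ along the manifold. Then the minimax sample size is $\epsilon^{-2}L^{-m/2}+\epsilon^{-4/3}\sigma^{-m/3}$. It is attained by an anisotropic-kernel Maximum Mean Discrepancy (MMD) statistic built from local PCA, whereas isotropic local kernels need $\epsilon^{-2}\sigma^{-m/2}$ samples to reach a constant signal-to-noise ratio. We also find the minimax sample size for bounded densities in dimension $d$, where only the difference itself may reveal the directions. If the directions have Hölder smoothness $\gamma$, an optimal test caps the eigenvalues of the covariance field at the $\lceil d-d/\gamma\rceil$-th smallest one. For $\gamma\le d/(d-1)$, no test improves on the isotropic rate. Both tests run in polynomial time and have finite-sample level.

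## 1 Introduction

Let $X=\{x_i\}_{i=1}^n$ and $Y=\{y_i\}_{i=1}^n$ be independent i.i.d. samples from densities $p$ and $q$, and consider testing $\mathcal H_0:p=q$ against $\|p-q\|_1\ge\epsilon$. The dimension $d\ge2$ is fixed. To avoid boundary effects we work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

The departure $f=p-q$ often changes quickly in some directions and slowly in others, and these directions turn from place to place. Cheng, Cloninger and Coifman [9] proposed to exploit this by comparing histograms in Gaussian bins shaped by a field of covariance matrices, obtained in practice from local PCA. Their theory takes the field as given, their comparison with isotropic kernels is numerical, and they leave the choice of the field open. We determine how much anisotropy can gain, and how much of the gain survives when the field must be learned from the data.

Fix a constant $B$. We call $f\in H^1(\mathbb T^d)$ *adapted* to a covariance field $\{\Sigma_x\}$ if
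$$\int\nabla f(x)^T\Sigma_x\nabla f(x)\,dx\le B\int f(x)^2dx.\tag{1}$$
That is, $f$ varies on average no faster than on the unit scale of the local Mahalanobis distance. We study two settings.

- **Thin data.** The densities live in a tube of radius $\sigma$ around an unknown $m$-dimensional manifold. The ellipsoids of $\Sigma_x$ have length $L$ along the manifold and width $\sigma$ across it. This is the locally low-dimensional setting of [9].
- **Diffuse data.** The densities are bounded. The ellipsoids have axes $\sigma_1\le\dots\le\sigma_d$, and their orientation is an unknown function of Hölder smoothness $\gamma$.

With $j=\max\{1,\lceil d-d/\gamma\rceil\}$, the sample sizes are as follows, up to logarithms.

| | Thin data | Diffuse data |
|---|---|---|
| Field given | $\epsilon^{-2}L^{-m/2}$ | $\epsilon^{-2}(\sigma_1\cdots\sigma_d)^{-1/2}$ |
| **Field unknown** | $\epsilon^{-2}L^{-m/2}+\epsilon^{-4/3}\sigma^{-m/3}$ | $\epsilon^{-2}(\sigma_j/\sigma_1)^{d/(2\gamma)}(\sigma_1\cdots\sigma_j\,\sigma_j^{d-j})^{-1/2}$ |
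| Isotropic kernel | $\epsilon^{-2}\sigma^{-m/2}$ | $\epsilon^{-2}\sigma_1^{-d/2}$ |

The middle row is the main result (Theorems 3.2 and 3.3), and its lower bounds hold for all tests. The last row is the sample size needed for a constant signal-to-noise ratio.

Section 2 defines the tests and Section 3 states the results. Section 4 treats implementation, Section 5 works out two examples, and Section 6 lists what remains open. All proofs are in Appendix A.

### 1.1 Main Idea

We first argue informally. Comparing two histograms with $V$ equally likely bins takes about $\sqrt V/\epsilon^2$ samples, so long bins are desirable. But a bin of width $\sigma$ whose orientation is wrong by an angle $\theta$ is useful only up to length $\sigma/\theta$. The aspect ratio of the bins must therefore be capped at $1/\theta$.

For thin data, local PCA gives $\theta\approx n^{-1/m}$ without using the labels. The cap leaves $V\approx L^{-m}+(n\sigma^m)^{-1}$ bins, and solving $n\epsilon^2=\sqrt V$ gives the rate. When the second term dominates, the bins are shorter than the PCA neighborhoods and most of them are empty.

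For diffuse data, the orientation has to be searched for. On a patch of side $\ell$ it is a polynomial up to an error $\theta=\ell^\gamma$. Testing on one patch at a time multiplies the sample size by $\ell^{-d/2}=\theta^{-d/(2\gamma)}$, while each direction in which the bins are stretched saves a factor $\theta^{1/2}$. Stretching thus pays as long as more than $d/\gamma$ directions can still be stretched.

Both lower bounds use a random deformation with an independent tilt on every dyadic cube. At each location some tilt remains that does not affect the locations further away, and averaging over it removes most of the signal.

### 1.2 Related Work

Kernel MMD tests are developed in [15]. The reference-set statistic with anisotropic bins is due to [9], and its approximation error is studied in [11]. Minimax testing over isotropic smoothness classes is classical [19, 4], and kernel tests attain such rates [21, 25, 17]. Anisotropic classes with known, constant axes are treated in [18]; the first row of the table is of that kind. Kernels are also learned in practice [22]. To our knowledge, minimax two-sample rates were not known for unknown, spatially varying directions.

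For manifold data the closest work is by Cheng and Xie [10]. They analyze isotropic kernels for two densities on a common manifold, allowing small noise, and list anisotropic kernels and optimality among the open directions. Our departures may vary across the tube, which is what makes the orientation matter. The accuracy of local PCA that we use is known from Aamari and Levrard [1, 2]. We include a short proof for our model.

For $L=\sqrt\sigma$, our thin-data rate has the same form as the rate $V^{1/2}\epsilon^{-2}+V^{2/3}\epsilon^{-4/3}$ of discrete closeness testing [8], with $V=\sigma^{-m/2}$. There the second term comes from unknown heavy atoms, and here it comes from unknown tangent planes. Combining a coarse local fit with very close pairs of points is also the idea of a recent variance estimator for random-design regression [13]; see [5] for minimax results on that problem. The price of an unknown local orientation in estimation is studied in [20].

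Our lower bounds follow the mixture method [19]. Multiscale priors that are hard to predict come from [6, 16] and were used for path detection in [3]. The conditioning in Lemmas A.2 and A.5 is in the spirit of local nondeterminism [7].

## 2 MMD Test Statistics and Covariance Fields

### 2.1 Kernel MMD statistics

Write $\mathbb B(z,\rho)$ for a Euclidean ball, $c_Q$ for the center of a cube $Q$, and $5Q$ for its concentric fivefold dilate. A length is *dyadic* if it is a power of $2$.

A *binning* is a set of dyadic cubes of common side $b\le1/8$, with union $\Omega$, together with positive definite matrices $S_Q\preceq b^2I$ for which $v=\sqrt{\det S_Q}$ does not depend on $Q$. The reference points of $Q$ are those $r\in c_Q+d^{-1/2}S_Q^{1/2}\mathbb Z^d$ whose *bin*
$$E_r=r+S_Q^{1/2}\mathbb B(0,1)$$
meets $Q$, and for them we set $S_r=S_Q$. The reference set $R$ is the disjoint union of these sets, and $\Omega^*=\bigcup_{r\in R}E_r$. The bins of $Q$ cover $Q$ and lie in $5Q$. The number of bins containing a given point is bounded in terms of $d$.

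We use the affinity of [9], truncated to the bin:
$$a(r,x)=\exp\{-\tfrac12(x-r)^TS_r^{-1}(x-r)\}\,1_{E_r}(x),\qquad k(x,y)=\sum_{r\in R}a(r,x)a(r,y).$$
With the histogram $h_p(r)=\int a(r,x)p(x)dx$, the population statistic is
$$T=\iint k(x,y)f(x)f(y)\,dx\,dy=\sum_{r\in R}(h_p(r)-h_q(r))^2 .$$
Put $K_{ij}=k(x_i,x_j)+k(y_i,y_j)-k(x_i,y_j)-k(y_i,x_j)$, and
$$U=\sum_{i\ne j}K_{ij},\qquad \hat s^2=\sum_{i\ne j}K_{ij}^2 .\tag{2}$$
Let $\alpha=0.05$. Given a finite family $\mathcal D$ of binnings, the test rejects $\mathcal H_0$ if some binning in $\mathcal D$ satisfies
$$U>4t\hat s,\qquad t=\log(|\mathcal D|/\alpha).\tag{3}$$

### 2.2 Kernel parameters

Below, $\delta$ is a small constant and $C_1$ a large one. Both are fixed in the proofs.

**Test 1 (local PCA).** The inputs are $m,\sigma,L$ and $n$ further points from $p$, obtained by splitting the data. Set
$$\rho=\max\{(C_1n^{-1}\log n)^{1/m},\sqrt\sigma\},\qquad L_0=\min\{L,\sigma/\rho\}.$$
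Use a single binning, made of all cubes of dyadic side $b\in[\delta L_0,2\delta L_0)$. For each cube, form the empirical covariance matrix of the further points in $\mathbb B(c_Q,10\rho)$. Let $\hat\Pi_Q$ project onto its top $m$ eigenvectors, chosen arbitrarily in degenerate cases. Take
$$S_Q^{1/2}=\delta\{L_0\hat\Pi_Q+\sigma(I-\hat\Pi_Q)\}.$$

**Test 2 (orientation scan).** The inputs are $\sigma_1,\dots,\sigma_d,\gamma,B$. With $j$ as in Section 1, set
$$\theta=\sigma_1/\sigma_j,\qquad\Lambda_0=\operatorname{diag}(\sigma_1,\dots,\sigma_j,\sigma_j,\dots,\sigma_j).$$
Choose dyadic lengths $\ell\in(\theta^{1/\gamma}/8,\theta^{1/\gamma}/4]$ and $b\in[\delta\sigma_j,2\delta\sigma_j)$. There is one binning for each dyadic cube $P$ of side $\ell$, called a *patch*, and each $d\times d$ matrix $\tilde O(x)$ of polynomials in $x-c_P$ with degree less than $\gamma$ and coefficients in $\theta\mathbb Z\cap[-B,B]$. It consists of the cubes $Q\subset P$ of side $b$, with
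$$S_Q=\delta^2O_Q\Lambda_0^2O_Q^T,$$
where $O_Q$ is an orthogonal matrix nearest to $\tilde O(c_Q)$.

## 3 Analysis of Testing Power

### 3.1 Assumptions on the distributions

Constants $c,C>0$ depend only on $d$, $B$ and, where it appears, $\gamma$. We take $B$ large enough in terms of $d,\gamma$, and take $\epsilon,\sigma,\sigma_1$ below a small constant. No relation between $\epsilon$ and the lengths is assumed.

For a submanifold $M$, let $M_\sigma$ be the set of points within distance $\sigma$ of it. Let $\Pi_x$ project onto the tangent space at the point of $M$ nearest to $x$. The reach of $M$ is the largest distance within which nearest points are unique, measured for the periodic lift of $M$ to $\mathbb R^d$.

**Assumption 1 (thin data).** *Let $1\le m<d$ and $\sigma\le L\le\sqrt\sigma$. There is a smooth closed $m$-dimensional submanifold $M$, of reach at least $1/B$ and volume at most $B$, such that*

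*(i) $p$ and $q$ vanish outside $M_\sigma$ and are at most $B\sigma^{m-d}$;*

*(ii) $\int_{\mathbb B(z,\rho)}p\ge\rho^m/B$ for all $z\in M$ and $\sqrt\sigma\le\rho\le1/B$;*

*(iii) $p-q$ is adapted to $\Sigma_x=L^2\Pi_x+\sigma^2(I-\Pi_x)$.*

**Assumption 2 (diffuse data).** *Let $\gamma\ge1$ and $\sigma_1\le\dots\le\sigma_d\le\sqrt{\sigma_1}$, and put $\Lambda=\operatorname{diag}(\sigma_i)$. The densities are at most $B$, and $p-q$ is adapted to $\Sigma_x=O_x\Lambda^2O_x^T$ for some field of orthogonal matrices $O_x$ whose entries have $C^\gamma$ norm at most $B$.*

The $C^\gamma$ norm controls the derivatives of order less than $\gamma$ and the Hölder constant of the highest ones, so $\gamma=1$ means Lipschitz. Both assumptions require length² $\le$ width. This is the range in which a Lipschitz field turns so little along one ellipsoid that overlapping ellipsoids have comparable shapes.

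Under either assumption, the *minimax sample size* $n^*$ is the least $n$ for which some test has both error probabilities at most $\alpha$, over all admissible pairs with $p=q$ or $\|p-q\|_1\ge\epsilon$. The test knows the numerical parameters, but not $M$ or $O_x$.

### 3.2 Non-asymptotic bound of the testing power

**Proposition 3.1.** *Fix a binning, $n\ge2$ and $t\ge2$.*

*(1) If $p=q$ on $\Omega^*$, then $\Pr[U>4t\hat s]\le e^{-t}$.*

*(2) There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $p,q\le p_{\max}$, $f\in H^1$ and $\mu=\int_{\Omega^*}(p+q)$. Suppose that*
$$\sum_{r\in R}\int_{E_r}\nabla f^TS_r\nabla f\le c_0\int_\Omega f^2\tag{4}$$
*and*
$$n\int_\Omega f^2\ge C_0\big(t\sqrt{p_{\max}\mu/v}+p_{\max}\big).\tag{5}$$
*Then $\Pr[U>4t\hat s]\ge0.99$.*

By (1) and a union bound, both tests have level $\alpha$ for every $p=q$, with or without the assumptions.

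### 3.3 Minimax sample size for thin data

**Theorem 3.2.** *Let $n_1=\epsilon^{-2}L^{-m/2}$ and $n_2=\epsilon^{-4/3}\sigma^{-m/3}$. Under Assumption 1,*
$$c\,\big\{n_1+n_2\log^{-1-2m/3}(1/\sigma)\big\}\le n^*\le C\,\big\{n_1+n_2\log^{1/3}(1/\sigma)\big\}.$$
*Test 1 attains the upper bound.*

The term $n_2$ is the cost of not knowing the manifold. By the lower bound, no other use of the data reduces it by more than a logarithmic factor.

### 3.4 Minimax sample size for diffuse data

**Theorem 3.3.** *Let $j=\max\{1,\lceil d-d/\gamma\rceil\}$ and*
$$N=\Big(\frac{\sigma_j}{\sigma_1}\Big)^{d/(2\gamma)}\big(\sigma_1\cdots\sigma_j\,\sigma_j^{\,d-j}\big)^{-1/2}.$$
*Under Assumption 2,*
$$c\,\epsilon^{-2}N\log^{-(d+1)/2}(1/\sigma_1)\le n^*\le C\,\epsilon^{-2}N\log(1/\sigma_1).$$
*Test 2 attains the upper bound.*

The formula changes at $\gamma=\frac d{d-1},\frac d{d-2},\dots,d$. For $\gamma\le d/(d-1)$ it gives the isotropic value $N=\sigma_1^{-d/2}$. For $\gamma>d$ every axis is used at full length, but the unknown orientation still costs a factor $(\sigma_d/\sigma_1)^{d/(2\gamma)}$.

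### 3.5 Comparison of kernels

Kernels are compared in [9] through the means and standard deviations of their statistics. In the same spirit, for a bounded symmetric kernel $k$ define $U$ by (2), and let
$$\mathrm{SNR}(k)=(\mathbb E_1U-\mathbb E_0U)\big/\sqrt{\operatorname{Var}_0U},$$
with $0/0=0$. The subscripts $0$ and $1$ refer to the pairs $(p,p)$ and $(p,q)$.

**Proposition 3.4.** *(1) If $M$, respectively $O_x$, is given to the test, the worst-case sample size is of order $\epsilon^{-2}L^{-m/2}$, respectively $\epsilon^{-2}(\sigma_1\cdots\sigma_d)^{-1/2}$.*

*(2) There is a pair satisfying Assumption 1, with $\|p-q\|_1=\epsilon$, for which*
$$\mathrm{SNR}(k)\le Cn\epsilon^2\sigma^{m/2}$$
*for every kernel that depends only on $|x-y|$ and vanishes when $|x-y|\ge1/4$.*

*(3) For every kernel $k$, there is a pair satisfying Assumption 2, with $\|p-q\|_1=\epsilon$, for which*
$$\mathrm{SNR}(k)\le Cn\epsilon^2\sigma_1^{d/2}\log^{d/2}(1/\sigma_1).$$

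In (2) the profile and bandwidth may be tuned with full knowledge of $p$ and $q$. In (3) the kernel may be anisotropic, but it is fixed in advance.

## 4 Practical Considerations

### 4.1 Choice of the threshold and the lengths

The threshold (3) is explicit and needs no resampling. It also localizes the departure. By Proposition 3.1 (1), with probability at least $1-\alpha$, every binning that rejects has $p\ne q$ somewhere in its own region $\Omega^*$.

The lengths need not be known. An admissible pair stays admissible, with a larger $B$, when the lengths are suitably rounded to powers of $2$. At the sample sizes above they all exceed $n^{-3}$. One may therefore put the binnings for all dyadic choices, and all $m$, into one family. Then $t=O(\log n)$, which costs at most a logarithmic factor in (5).

### 4.2 Computational complexity

Each observation lies in a bounded number of bins, so the vectors $\Delta_i=(a(r,x_i)-a(r,y_i))_{r\in R}$ have $O(1)$ nonzero entries. Since
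$$U=\Big|\sum_i\Delta_i\Big|^2-\sum_i|\Delta_i|^2,\qquad \hat s^2=\Big\|\sum_i\Delta_i\Delta_i^T\Big\|_F^2-\sum_i|\Delta_i|^4,$$
one binning takes $O(n\log n)$ operations, and empty bins are never stored. Test 1 needs PCA at $O(n)$ cubes. Test 2 has at most $\sigma_1^{-C}$ binnings, which is polynomial in $n$ at the stated sample size.

## 5 Applications

**Example 1: Curves.** Take $m=1$, $L=\sqrt\sigma$ and $\epsilon$ fixed, a version of the noisy-curve setting of [9]. Isotropic kernels need $\sigma^{-1/2}$ samples for a constant SNR. Local PCA succeeds with about $\sigma^{-1/3}$, which is optimal, and a given tangent field lowers this to $\sigma^{-1/4}$. The PCA neighborhoods have radius about $\sigma^{1/3}$, while the bins have length about $\sigma^{2/3}$. Thus Test 1 takes the eigenvectors of the local covariance matrices and replaces their eigenvalues.

**Example 2: Layers and fibres in three dimensions.** Let the densities be bounded. For a layered departure, $\sigma_1\ll\sigma_2=\sigma_3$, learning the orientation gives a polynomial gain exactly when $\gamma>3/2$. For a fibrous one, $\sigma_1=\sigma_2\ll\sigma_3$, it does so exactly when $\gamma>3$. For rougher fibres, an externally measured orientation saves a factor $(\sigma_3/\sigma_1)^{1/2}$ that no test can recover from the samples alone.

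## 6 Discussion and Remarks

A Lipschitz field of directions gives a polynomial gain when the data concentrate along it, and none when only the departure follows it. In both settings, one optimal test caps the aspect ratio of its bins according to the accuracy of their orientation. Three questions remain open.

**Logarithms.** We do not know the exact logarithmic factors in either theorem.

**Curved bins.** When length² exceeds width, the bins should bend with the field. Our matching bounds do not cover that range.

**Growing dimension.** Our constants depend on $d$, although for thin data the exponents depend only on $m$.

## Appendix A Proofs in Section 3

### A.1 Proof of Proposition 3.1

(1) We have $K_{ij}=\langle\Delta_i,\Delta_j\rangle$, with $\Delta_i$ as in Section 4.2. The vector $a(\cdot,x)$ vanishes for $x\notin\Omega^*$, so $a(\cdot,x_i)$ and $a(\cdot,y_i)$ have the same law, and $\Delta_i$ is symmetric. Hence $(U,\hat s)$ has the law of $(U_\xi,\hat s)$, where $U_\xi=\sum_{i\ne j}\xi_i\xi_jK_{ij}$ and the $\xi_i$ are independent uniform signs.

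Given the data, $\|U_\xi\|_2=\sqrt2\,\hat s$. A polynomial of degree two in signs satisfies $\|U_\xi\|_t\le(t-1)\|U_\xi\|_2$ [24, Theorem 9.21]. Markov's inequality bounds the probability by $(\sqrt2/4)^t\le e^{-t}$.

(2) On the unit ball, the Poincaré inequality gives
$$\int g^2\le C\Big(\int e^{-|y|^2/2}g\Big)^2+C\int|\nabla g|^2 .$$
Apply this to $g(y)=f(r+S_r^{1/2}y)$ and sum over $r$:
$$\int_\Omega f^2\le Cv^{-1}T+C\sum_r\int_{E_r}\nabla f^TS_r\nabla f .$$
For small $c_0$, (4) thus gives $T\ge cv\int_\Omega f^2$.

Bounded overlap gives $0\le k\le C$ and $\int k(x,y)dy\le Cv1_{\Omega^*}(x)$. Therefore $\mathbb EK_{12}^2\le Cp_{\max}\mu v$. Also $\mathbb E[K_{12}\mid x_1,y_1]=w(x_1)-w(y_1)$, where the witness function $w(x)=\sum_ra(r,x)(h_p(r)-h_q(r))$ satisfies $\int w^2\le CvT$. It follows that
$$\mathbb EU=n(n-1)T,\qquad\operatorname{Var}U\le Cp_{\max}v\,(n^3T+n^2\mu),\qquad\mathbb E\hat s^2\le Cn^2p_{\max}\mu v .$$
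By the Chebyshev and Markov inequalities, $U>4t\hat s$ with probability at least $0.99$ once
$$nT\ge C\big(t\sqrt{p_{\max}\mu v}+p_{\max}v\big).$$
This follows from (5) for large $C_0$. ∎

### A.2 Proof of Theorem 3.2

If $M$ has reach at least $1/B$, then
$$|(I-\Pi_z)(z'-z)|\le B|z'-z|^2/2\qquad(z,z'\in M)\tag{6}$$
by [14, Theorem 4.18], and its geodesics have curvature at most $B$ [23, Proposition 6.1]. In a ball of radius $c$, the manifold is a graph with bounded second derivatives over its tangent plane. Together with the volume bound, this has the following standard consequences for $\sigma\le\rho\le c$.

- The map $x\mapsto\Pi_x$ is $C$-Lipschitz on $M_\sigma$.
- $|M_\sigma|\le C\sigma^{d-m}$ and $|M_\sigma\cap\mathbb B(z,\rho)|\le C\rho^m\sigma^{d-m}$.
- $M$ has a $\rho$-net of at most $C\rho^{-m}$ points.

**Lemma A.1 (local PCA).** *Let $C_1$ and $n$ be large and $\delta\le1/(10\sqrt d)$. With probability at least $0.99$, the projections of Test 1 satisfy $\|\hat\Pi_Q-\Pi_x\|\le C\rho$ for all $Q$ and all $x\in5Q\cap M_\sigma$. The constant does not depend on $\delta$.*

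*Proof.* Apply Chernoff's bound to the balls of radii $\rho$ and $12\rho$ around a $\rho$-net, using Assumption 1 (i), (ii) and $n\rho^m\ge C_1\log n$. With probability at least $0.99$, for every $z\in M$ the ball $\mathbb B(z,2\rho)$ contains at least $cn\rho^m$ of the points, and $\mathbb B(z,11\rho)$ contains at most $Cn\rho^m$.

Fix $x\in5Q\cap M_\sigma$ with nearest point $z\in M$, and write $\Pi=\Pi_z=\Pi_x$. Since $b\le2\delta\rho$ and $\sigma\le\rho^2$, we have $|z-c_Q|\le\rho$. Let $\Gamma$ be the covariance matrix that defines $\hat\Pi_Q$. By (6), every point $y$ used in $\Gamma$ has $|y-z|\le11\rho$ and $|(I-\Pi)(y-z)|\le C\rho^2$. Hence $\|\Gamma-\Pi\Gamma\Pi\|\le C\rho^3$.

Let $e$ be a unit tangent vector at $z$. Follow the geodesics in directions $\pm e$ for length $4\rho$, reaching $z_\pm$. Then $|z_\pm-z\mp4\rho e|\le8B\rho^2\le\rho$. Each ball $\mathbb B(z_\pm,2\rho)$ contains a fraction at least $c$ of the points used, and on it $\pm\langle e,y-z\rangle\ge\rho$. Hence $e^T\Gamma e\ge c\rho^2$.

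So $\Pi\Gamma\Pi$ has rank $m$ and spectral gap at least $c\rho^2$. By the Davis–Kahan theorem [12], the change in the spectral projection is at most a constant times the perturbation divided by the gap, which is $C\rho$. ∎

*Proof of the upper bound.* Condition on the further points and assume the event of Lemma A.1. For $x\in5Q\cap M_\sigma$, write
$$S_Q^{1/2}=\delta\{L_0\Pi_x+\sigma(I-\Pi_x)\}+\delta(L_0-\sigma)(\hat\Pi_Q-\Pi_x).$$
Then $\|\Sigma_x^{-1/2}S_Q^{1/2}\|\le\delta(1+C\rho L_0/\sigma)\le C\delta$, so $S_Q\preceq C\delta^2\Sigma_x$. Outside $M_\sigma$ we have $\nabla f=0$. Bounded overlap and (1) now give (4), with $\Omega=\mathbb T^d$, once $\delta$ is small.

By Cauchy–Schwarz, $\int f^2\ge c\epsilon^2\sigma^{m-d}$. Also $p_{\max}=B\sigma^{m-d}$, $\mu=2$, $v=\delta^dL_0^m\sigma^{d-m}$ and $t=\log20$. So (5) holds when $n\epsilon^2\ge CL_0^{-m/2}$.

If $L_0=L$, this says $n\ge Cn_1$. Otherwise $\rho>\sqrt\sigma$, so $\log n\le C\log(1/\sigma)$ and $L_0^{-m}\le C\log(1/\sigma)/(n\sigma^m)$. It then suffices that $n^3\epsilon^4\sigma^m\ge C\log(1/\sigma)$. The power is at least $0.98$, and splitting the data doubles the sample size. ∎

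**The prior for the lower bound.** Let $\beta$ be a smooth cutoff, equal to $1$ on $[-\frac12,\frac12]^m$ and supported in $(-1,1)^m$. Put $\eta=\log^{-2}(1/\sigma)$. For $u\in\mathbb T^m$ define
$$\psi(u)=\eta\sum_Q\ell_Q^2\,\beta\Big(\frac{u-c_Q}{\ell_Q}\Big)\Big(\zeta_{Q,0}+\zeta_Q\cdot\frac{u-c_Q}{\ell_Q}\Big).\tag{7}$$
The sum is over dyadic cubes of side $\ell_Q\in[\sigma,1/4]$, and all coefficients are independent standard normals. With probability tending to one as $\sigma\to0$, the coefficients are $O(\log^{1/2}(1/\sigma))$. Then $\|\psi\|_{C^2}\le C\log^{-1/2}(1/\sigma)$, and we call $\psi$ *good*.

Let $\varphi$ be the uniform density on the unit ball of $\mathbb R^{d-m}$. Let $\chi=\partial_1^m\chi_0$ for a nonzero smooth $\chi_0$ supported in that ball, scaled so that $|\chi|\le\varphi$.

Tile $\mathbb T^m$ by *blocks* of dyadic side $b\in[L,2L)$. On block $\nu$ place a rescaled copy $g_\nu$ of a fixed smooth bump with values in $[0,1]$. Let $G=\sum_\nu\xi_\nu g_\nu$, with independent uniform signs. Write $x=(u,\psi(u)e_1+\sigma z)$ and set
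$$p(x)=\sigma^{m-d}\varphi(z),\qquad q(x)=\sigma^{m-d}\{\varphi(z)+\kappa G(u)\chi(z)\}.\tag{8}$$
Here $\kappa=\epsilon/(\|G\|_1\|\chi\|_1)=C\epsilon\le1$, so $q$ is a density and $\|p-q\|_1=\epsilon$.

For good $\psi$, take $M$ to be the graph of $\psi e_1$. The bounds on reach and volume, and conditions (i), (ii), hold with a constant depending only on $d$. For (iii), the gradient of $x\mapsto\chi(z)$ has size at most $C/\sigma$ and is normal to $M$ at $(u,\psi(u)e_1)$. This point is within $\sigma$ of $x$, so the image of the gradient under $\Pi_x$ has size at most $C$. Also $|\nabla G|\le C/L$. Hence $|\Sigma_x^{1/2}\nabla f|\le C\kappa\sigma^{m-d}$ on $M_\sigma$, while $\int f^2=c\kappa^2\sigma^{m-d}$. This gives (1), again with a constant depending only on $d$. So $(p,p)$ and $(p,q)$ are admissible.

Let $P_0$ and $P_1$ be the laws of the data for the random pairs $(p,p)$ and $(p,q)$. A test with both errors at most $\alpha$ forces $\mathrm{TV}(P_0,P_1)\ge0.8$. Under both laws, the coordinates $u_1,\dots,u_{2n}$ of the pooled sample are uniform and independent of $(\psi,\xi)$. We condition on them. We may assume $n\ge2$, since $P_0=P_1$ for $n=1$. Let $d_i\le d_i'$ be the distances from $u_i$ to its two nearest neighbors.

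**Lemma A.2.** *There are $s_i\ge0$ such that*
$$\operatorname{Cov}\big[(\psi(u_i))_i\big]\succeq\tfrac12\operatorname{diag}(s_i^2),$$
*and $s_i\ge c\eta d_id_i'$ whenever $d_i'\ge4\sqrt m\,\sigma$.*

*Proof.* Write $(\psi(u_i))_i=A\zeta$, where $\zeta$ lists all coefficients in (7). We find vectors $z_i$ of norm at most one such that $Az_i$ is $s_i$ times the $i$-th coordinate vector. If $d_i'<4\sqrt m\,\sigma$, take $z_i=0$.

Otherwise let $\ell$ be the largest dyadic length with $2\sqrt m\,\ell<d_i'$, so that $\sigma\le\ell\le1/4$. Let $Q$ be the dyadic cube of side $\ell$ containing $u_i$. The support of its cutoff contains at most one other sample point, the nearest neighbor $u'$. We use only the coefficients of $Q$.

- If the support contains $u'$, choose the affine factor in (7) to be $\langle e,u-u'\rangle/\ell$, where $e$ is the unit vector from $u'$ to $u_i$.
- If it does not, choose the affine factor $1$.

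The coefficient vector has norm between $1$ and $C$. The resulting function vanishes at all other sample points and is at least $c\eta d_id_i'$ at $u_i$. Normalizing gives $z_i$.

Each cube is used by at most two indices, and vectors from different cubes are orthogonal. So $\sum_iz_iz_i^T\preceq2I$, and $AA^T\succeq\frac12\sum_i(Az_i)(Az_i)^T$. ∎

**Lemma A.3.** *Let $\varphi_\lambda,\chi_\lambda$ be the convolutions of $\varphi,\chi$ with $\mathcal N(0,\lambda^2)$ in the first coordinate. Then*
$$I(\lambda):=\int\chi_\lambda^2/\varphi_\lambda\le\min\{1,C\lambda^{-2m}\}.$$

*Proof.* The first bound follows from $|\chi_\lambda|\le\varphi_\lambda$. Let $\lambda\ge1$, let $\phi$ be the standard normal density, and put $\bar\varphi(z')=\int\varphi(z_1,z')dz_1$. With $\tau=z_1/\lambda$, the convolution kernel at the point $\lambda y$ is $\lambda^{-1}\phi(y)e^{y\tau-\tau^2/2}$.

For $|\tau|\le1$, the last factor is at least $ce^{-|y|}$, and its $m$-th derivative in $\tau$ is at most $Ce^{2|y|}$ in absolute value. Since $\chi$ annihilates polynomials in $z_1$ of degree below $m$, Taylor's theorem gives
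$$|\chi_\lambda(\lambda y,z')|\le C\lambda^{-m-1}\phi(y)e^{2|y|}\bar\varphi(z'),\qquad\varphi_\lambda(\lambda y,z')\ge c\lambda^{-1}\phi(y)e^{-|y|}\bar\varphi(z').$$
Hence $I(\lambda)\le C\lambda^{-2m}\int\phi(y)e^{5|y|}dy$. ∎

*Proof of the lower bound.* By Lemma A.2, the vector $(\psi(u_i))_i$ has the law of $(s_iZ_i/\sqrt2)_i$ plus an independent Gaussian vector, with $Z_i$ independent standard normals. Put $\lambda_i=s_i/(\sqrt2\sigma)$ and $I_i=I(\lambda_i)$.

Consider the $z$-coordinates of the observations in (8), each with $\lambda_iZ_ie_1$ added. The data arise from these variables by a randomization that is the same under both hypotheses. Given $\xi$, the variables are independent. Their densities are $\varphi_{\lambda_i}$, except that under $P_1$ the points of $Y$ have densities $\varphi_{\lambda_i}+\kappa G(u_i)\chi_{\lambda_i}$. With $G'$ an independent copy of $G$, data processing gives
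$$\mathbb E_0\Big[\Big(\frac{dP_1}{dP_0}\Big)^2\,\Big|\,u\Big]\le\mathbb E_{G,G'}\prod_{i\in Y}\big(1+\kappa^2G(u_i)G'(u_i)I_i\big).$$
The expectation factors over blocks. For $a_i\ge0$,
$$\tfrac12\prod_i(1+a_i)+\tfrac12\prod_i(1-a_i)\le\prod_{i<i'}(1+a_ia_{i'}),$$
because every set of even size can be split into pairs. So the second moment is at most $\exp(\kappa^4D)$, where $D$ is the sum of $I_iI_{i'}$ over pairs $i<i'$ in $Y$ that share a block.

Suppose that $\kappa^4D\le0.1$ with probability at least $0.9$. Then
$$\mathrm{TV}(P_0,P_1)\le0.1+\tfrac12\sqrt{e^{0.1}-1}<0.8,$$
and so $n<n^*$. We verify this in two ways.

First, $I_i\le1$ gives $\mathbb ED\le n^2b^m$. By Markov's inequality, $n^*\ge cn_1$. This completes the proof if $n_2\le n_1$.

Second, let $n_2>n_1$ and $n\le n_2$. Then $\epsilon^{-2/3}\le\sigma^{-m/3}L^{m/2}$, so $n\le\sigma^{-m}L^m\le L^{-m}$. The probability that some block contains $k$ or more points of $Y$ is at most $\sigma^{-m}2^{mk}/k!$. With probability tending to one, no block contains more than $\log(1/\sigma)$ of them, and then $D\le\log(1/\sigma)\sum_{i\in Y}I_i$.

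Lemmas A.2 and A.3 give
$$I_i\le C\min\{1,(\sigma/\eta)^m(d_id_i')^{-m}\}.$$
When $d_i'<4\sqrt m\,\sigma$ this holds because the minimum is $1$. For a uniform point of $\mathbb T^m$, the $m$-th power of its distance to $u_i$ has a bounded density. Summing over the at most $(2n)^2$ choices of the two neighbors gives
$$\mathbb EI_i\le Cn^2\int_0^C\!\!\int_0^C\min\Big\{1,\frac{(\sigma/\eta)^m}{ss'}\Big\}ds\,ds'\le Cn^2\sigma^m\log^{2m+2}(1/\sigma).$$
By Markov's inequality, $n<n^*$ whenever $n^3\epsilon^4\sigma^m\log^{2m+3}(1/\sigma)\le c$. ∎

### A.3 Proof of Theorem 3.3

For $L\ge\sigma_1$ let $V(L)=\prod_i\min\{\sigma_i,L\}^{-1}$, and put $\sigma_{d+1}=\infty$. Between $\sigma_i$ and $\sigma_{i+1}$, the function $V(L)(L/\sigma_1)^{d/\gamma}$ is proportional to $L^{d/\gamma-d+i}$. The exponent is negative exactly when $i<d-d/\gamma$. So the minimum is attained at $L=\sigma_j$, and
$$N^2=\min_{L\ge\sigma_1}V(L)(L/\sigma_1)^{d/\gamma}.\tag{9}$$

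*Proof of the upper bound.* Since $\sigma_j^2\le\sigma_1$ and $\gamma\ge1$, we have $\sigma_j\le\theta\le8\ell$. For $\delta\le1/32$ it follows that $2b\le\ell$, so the bins of a patch $P$ lie in $3P$.

By (1), $\sum_P\int_{3P}\nabla f^T\Sigma_x\nabla f\le3^dB\int f^2$. Hence the patches satisfying
$$\int_{3P}\nabla f^T\Sigma_x\nabla f\le2\cdot3^dB\int_Pf^2\tag{10}$$
carry at least half of $\int f^2\ge\epsilon^2$. Fix one of them with $\int_Pf^2\ge\ell^d\epsilon^2/2$.

Let $\tilde O$ be the Taylor polynomial of $O_x$ at $c_P$, with coefficients rounded toward zero to $\theta\mathbb Z$. For $Q\subset P$ and $x\in5Q$,
$$\|O_Q-O_x\|\le2\|\tilde O(c_Q)-O_x\|\le C(\ell^\gamma+\theta+b)\le C\theta .$$
Consequently $\|\Lambda^{-1}O_x^TO_Q\Lambda_0\|\le1+C\theta\sigma_j/\sigma_1\le C$, which gives $S_Q\preceq C\delta^2\Sigma_x$. With (10), this proves (4) for small $\delta$.

For this binning, $p_{\max}=B$, $\mu\le C\ell^d$, $v=\delta^d/V(\sigma_j)$ and $\ell^dV(\sigma_j)\ge c$. Thus (5) holds when $n\epsilon^2\ge Ct\sqrt{V(\sigma_j)\ell^{-d}}$. The square root is at most $CN$. Finally $|\mathcal D|\le\ell^{-d}(C/\theta)^C$, so $t\le C\log(1/\sigma_1)$. ∎

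**The prior for the lower bound.** Write $x=(x_1,x')$ and choose dyadic $b_i\in[\sigma_i,2\sigma_i)$. Let $\beta$ be a cutoff as in (7), now in dimension $d$, and let $\eta=c/\log(1/\sigma_1)$. Define
$$\psi(x)=\eta\sum_Q\ell_Q^\gamma\,\beta\Big(\frac{x-c_Q}{\ell_Q}\Big)\,\zeta_Q\cdot(x'-c_Q').$$
The sum is over dyadic cubes of side $\ell_Q\in[b_d,1/4]$, and the $\zeta_Q$ are independent and uniform on $[0,1]^{d-1}$. Each scale contributes at most $C\eta$ to $\|\psi\|_{C^{\gamma+1}}$. For small $c$, the map $\Phi(x)=x+\psi(x)e_1$ is therefore a diffeomorphism with $|\nabla\psi|\le1/2$. Its Jacobian is $J=1+\partial_1\psi$.

Let $g=g_0^{(d)}$ for a nonzero $g_0\in C_c^\infty(0,1)$, scaled so that $|g|\le1$. Index by $\nu$ the boxes with sides $b_1,\dots,b_d$ that tile the torus. With independent uniform signs $\xi_\nu$, put
$$g_\nu(z)=\prod_ig(z_i/b_i-\nu_i),\qquad G=\sum_\nu\xi_\nu g_\nu,\qquad F_\nu=(g_\nu\circ\Phi)J,\qquad F=\sum_\nu\xi_\nu F_\nu .$$
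Then $\int F=0$, $|F|\le2$ and $\|F\|_1=\|g\|_1^d$. Take $p=1$ and $q=1+\kappa F$, with $\kappa=\epsilon/\|g\|_1^d\le1/2$.

To verify Assumption 2, let the columns $o_1,\dots,o_d$ of $O_x$ be the Gram–Schmidt orthonormalization of $\nabla\Phi_1,\dots,\nabla\Phi_d$. They are smooth functions of $\nabla\psi$, so their $C^\gamma$ norms are bounded. We have
$$\nabla F=J\sum_l(\partial_lG\circ\Phi)\nabla\Phi_l+(G\circ\Phi)\nabla J .$$
Here $o_i\perp\nabla\Phi_l$ for $l<i$, $|\partial_lG|\le C/\sigma_l$ and $|\nabla J|\le C$. Hence $\sigma_i|o_i\cdot\nabla F|\le C$. Since $\|F\|_2\ge c$, (1) follows. These constants depend only on $d$ and $\gamma$, so the pair is admissible.

Fix a function $F'$ with $|F'|\le2$. Call the dyadic cubes $A$ of side $b_d$ *cells*, and define
$$W_A=\sum_\nu\langle F_\nu,F'1_A\rangle^2,\qquad W=\sum_AW_A .$$
The variable $W_A$ depends only on the restriction of $\psi$ to $A$. The support of each $F_\nu$ meets a bounded number of cells, so
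$$\sum_\nu\langle F_\nu,F'\rangle^2\le CW.\tag{11}$$
A change of variables and Bessel's inequality give $W_A\le Cb_1\cdots b_d\,|A|$. Take $L=\sigma_d$ in (9) and note that $(\sigma_1/\sigma_d)^{1/\gamma}\ge\sigma_d$. This yields
$$W_A\le CN^{-2}.\tag{12}$$

**Lemma A.4 (averaging one tilt).** *Let $Q\supset A$ be a dyadic cube of side $\ell\le1/4$, and let $\mathbb E_Q$ integrate over $\zeta_Q$ alone. Then*
$$\mathbb E_QW_A\le\frac{C\eta^{-d}|A|}{V(\sigma_1\ell^{-\gamma})}\le\frac{C\eta^{-d}|A|}{\ell^dN^2}.$$

*Proof.* The second inequality is (9). For the first, $\Phi(A)$ has small diameter, so we may lift to $\mathbb R^d$ and sum over $\nu\in\mathbb Z^d$.

Let $\Phi^0$ be the map obtained by setting $\zeta_Q=0$. Write $\zeta=\zeta_Q$ and $\tau=\eta\ell^\gamma$. On $A$ we have $\Phi(x)=\Phi^0(x)+\tau\zeta\cdot(x'-c_Q')e_1$, and the two maps have the same Jacobian. For $\nu=(\nu_1,\nu')$ put
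$$u_{\nu'}(z)=\big((F'1_A)\circ(\Phi^0)^{-1}\big)(z)\prod_{i\ge2}g(z_i/b_i-\nu_i).$$
These functions do not depend on $\zeta$, and $\sum_{\nu'}\|u_{\nu'}\|_2^2\le C|A|$. Fix $\nu'$ and write $u=u_{\nu'}$. Changing variables gives
$$\langle F_\nu,F'1_A\rangle=\int H(s)g(s/b_1-\nu_1)ds,\qquad H(s)=\int u\big(s-\tau\zeta\cdot(z'-c_Q'),z'\big)dz'.$$
With the Fourier kernel $e^{-2\pi i\omega s}$, we have $|\hat H(\omega)|=|\hat u(\omega,\omega\tau\zeta)|$.

Split $H$ into frequencies above and below $1/b_1$. Apply Bessel's inequality to the high part. For the low part, first integrate by parts $d$ times, using $g=g_0^{(d)}$. This gives
$$\sum_{\nu_1}\langle F_\nu,F'1_A\rangle^2\le Cb_1\int\min\{1,|b_1\omega|\}^{2d}\,|\hat u(\omega,\omega\tau\zeta)|^2d\omega .\tag{13}$$

Let $\check u(\omega,z')$ be the Fourier transform of $u$ in its first variable only. For each $i\ge2$ we may use either Plancherel's identity in $\zeta_i$, or Cauchy–Schwarz in $z_i$, which ranges over an interval of length $b_i$. Hence
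$$\mathbb E_Q|\hat u(\omega,\omega\tau\zeta)|^2\le\prod_{i\ge2}\min\{b_i,|\omega\tau|^{-1}\}\int|\check u(\omega,z')|^2dz' .$$
For each $i$,
$$\min\{1,|b_1\omega|\}\,\min\{b_i,|\omega\tau|^{-1}\}\le\min\{b_i,b_1/\tau\}.$$
Insert these bounds in (13), integrate over $\omega$, and sum over $\nu'$:
$$\mathbb E_QW_A\le C|A|\,b_1\prod_{i\ge2}\min\{b_i,b_1/\tau\}\le\frac{C\eta^{-d}|A|}{V(\sigma_1\ell^{-\gamma})}.\qquad∎$$

**Lemma A.5.** *For every integer $k\ge1$, $\mathbb EW^k\le k!\,\Theta^k$, where $\Theta=CN^{-2}\log^{d+1}(1/\sigma_1)$.*

*Proof.* Fix cells $A_1,\dots,A_{k-1}$, not necessarily distinct, and let $Z=W_{A_1}\cdots W_{A_{k-1}}$. By induction it suffices to show that
$$\sum_A\mathbb E[ZW_A]\le k\Theta\,\mathbb EZ.$$
Let $D_A$ be the sup-norm distance from $A$ to the union of these cells, with $D_A=\infty$ if $k=1$.

At most $Ck$ cells have $D_A<2b_d$. By (12) they contribute at most $CkN^{-2}\mathbb EZ$.

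For any other cell, let $\ell$ be the largest dyadic length not exceeding $\min\{D_A/2,1/4\}$, and let $Q\supset A$ be the dyadic cube of side $\ell$. The cutoff of $Q$ is supported within distance $3\ell/2<D_A$ of $A$, so $Z$ does not depend on $\zeta_Q$. By Lemma A.4,
$$\mathbb E[ZW_A]\le C\eta^{-d}|A|\,\ell^{-d}N^{-2}\,\mathbb EZ .$$
The cells assigned a given $\ell$ have total volume at most $Ck\ell^d$, because either $\ell=1/4$ or $D_A<4\ell$. There are at most $C\log(1/\sigma_1)$ values of $\ell$. Summing proves the claim. ∎

*Proof of the lower bound.* Let $P_0$ be the law of two uniform samples, and $P_1$ the mixture law under the prior. Take $F'$ to be an independent copy of $F$. Then
$$\mathbb E_0\Big(\frac{dP_1}{dP_0}\Big)^2=\mathbb E\big(1+\kappa^2\langle F,F'\rangle\big)^n\le\mathbb E\exp\big(n\kappa^2\langle F,F'\rangle\big).$$
Condition on $F'$ and average over the signs of $F$, using $\cosh s\le e^{s^2/2}$. By (11) and Lemma A.5, the right side is at most
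$$\mathbb E\exp(Cn^2\epsilon^4W)\le\sum_{k\ge0}(Cn^2\epsilon^4\Theta)^k .$$
If $n\epsilon^2\le c\,\Theta^{-1/2}$, this sum is at most $2$. Then $\mathrm{TV}(P_0,P_1)\le1/2$, and no test has both errors at most $\alpha$. ∎

### A.4 Proof of Proposition 3.4

(1) For thin data, use the binning of Test 1 with $L_0=L$ and $\hat\Pi_Q=\Pi_x$ for some $x\in5Q\cap M_\sigma$, when such a point exists. The error of the projection on $5Q\cap M_\sigma$ is at most $CL\le C\sigma/L$.

For diffuse data, use all cubes of dyadic side in $[\delta\sigma_d,2\delta\sigma_d)$, with $S_Q=\delta^2\Sigma_{c_Q}$. The error of the orientation on $5Q$ is at most $C\sigma_d\le C\sigma_1/\sigma_d$.

In both cases $S_Q\preceq C\delta^2\Sigma_x$ as before, and Proposition 3.1 gives the upper bounds. For the lower bounds set $\psi=0$ in the two priors, so that the field is fixed. The bounds $\mathbb ED\le n^2b^m$ and $\sum_\nu\langle F_\nu,F'\rangle^2\le Cb_1\cdots b_d$ then give the claims.

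For (2) and (3), let $\tilde k$ be $k$ centered in both variables under $p$, and take norms in $L^2(p\otimes p)$. Then $\mathbb E_0U=0$ and $\operatorname{Var}_0U=8n(n-1)\|\tilde k\|^2$. Also $\mathbb E_1U=n(n-1)T$, where $T=\iint k(x,y)f(x)f(y)\,dx\,dy$ is unchanged by centering. Thus
$$\mathrm{SNR}(k)\le n\max\{T,0\}/\|\tilde k\|.\tag{14}$$

(2) Take (8) with $\psi=0$ and $G=1$. The verification of Assumption 1 is unchanged. Write $k(x,y)=k_0(|x-y|^2)$.

By invariance under translations in $u$, the centering terms depend only on the $z$-coordinates. Given those coordinates, $k$ vanishes with probability at least $1/2$, so its conditional variance is at least half of its conditional second moment. Hence $\|\tilde k\|^2\ge\|k\|^2/2$.

Let $\chi^*,\varphi^*$ be the autocorrelations of $\chi,\varphi$. They are supported in $|z|\le2$, and $|\chi^*|\le\varphi^*$. In polar coordinates for the difference of the $u$-coordinates,
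$$T=\kappa^2\int_0^{1/16}k_0(s)H_\chi(s)ds,\qquad\|k\|^2=\int_0^{1/16}k_0(s)^2H_\varphi(s)ds,$$
where
$$H_\chi(s)=c_m\int_{\sigma^2|z|^2<s}(s-\sigma^2|z|^2)^{m/2-1}\chi^*(z)dz,$$
and $H_\varphi$ is defined in the same way from $\varphi^*$.

We have $|H_\chi|\le H_\varphi$ and $\int_0^{8\sigma^2}H_\varphi\le C\sigma^m$. For $s\ge8\sigma^2$, expand the integrand in powers of $\sigma^2|z|^2/s\le1/2$. The function $\chi^*$ annihilates polynomials of degree below $2m$, so
$$|H_\chi(s)|\le Cs^{m/2-1}(\sigma^2/s)^m,\qquad H_\varphi(s)\ge cs^{m/2-1}.$$
Therefore $\int H_\chi^2/H_\varphi\le C\sigma^m$. Cauchy–Schwarz gives $|T|\le C\epsilon^2\sigma^{m/2}\|k\|$, and (14) proves the claim.

(3) Use the prior of Section A.3. By (11) and the first inequality of Lemma A.4 with $\ell=1/4$,
$$\|\mathbb E[F\otimes F]\|^2=\mathbb E\langle F,F'\rangle^2\le C\,\mathbb EW\le C\eta^{-d}\sigma_1^d .$$
The prior mean of $T$ is $\kappa^2\langle\tilde k,\mathbb E[F\otimes F]\rangle$, which is at most $C\epsilon^2\eta^{-d/2}\sigma_1^{d/2}\|\tilde k\|$. Some pair in the support of the prior has $T$ no larger than this, and (14) completes the proof. ∎
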